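# Strong Duality of the Boltzmann-Smoothed Lagrangian for Q-Function Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies what happens to the Lagrangian method for Q-function learning when the max in the Bellman operator is replaced by a Boltzmann average, as it is in the LAMIN1 algorithm of Huang (2022). The smoothed operator is neither monotone nor convex, and it can have several fixed points. The paper shows that its Lagrangian nevertheless has *strong duality* at every temperature, with a unique optimal multiplier and no spurious local solutions. It characterizes all averaging rules that preserve strong duality. Among rules that weight each action by a function of its value, only exponential weights do so. The paper then shows that smoothing reverses the known symmetry breaking between minimax and maximin points. Below a sharp temperature threshold every minimax Q-function is exactly optimal, and gradient descent on a penalized Lagrangian reaches an optimal Q-function from any initialization. Maximin Q-functions cease to exist.

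## 1. Introduction

An optimal Q-function can be sought in two ways: as a fixed point of the Bellman operator, or as a saddle point of a Lagrangian built from the Bellman inequality. In both approaches the max over actions is often replaced by a Boltzmann average, which is differentiable.

For fixed points, this replacement is known to be harmful. The smoothed Bellman equation can have several solutions, and learning with it can be unstable (Littman, 1996; Asadi and Littman, 2017).

For saddle points, its effect does not seem to have been examined. Huang (2022) proved strong duality for the Lagrangian with the max, then trained translation models by minimizing the Lagrangian with the Boltzmann average. The first function is convex in $Q$ and the second is not, so the duality theorem does not cover the function being optimized. That work also found that minimax points of the unsmoothed Lagrangian can give suboptimal policies. It suggested that smoothing corrects this, with evidence for the case where an optimal expert supplies the multiplier.

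In this paper we ask whether the smoothed Lagrangian has saddle points of its own, and whether they are optimal.

Our first contribution is a strong duality theorem for this nonconvex Lagrangian, valid in every finite episodic task and at every temperature $\beta$. The saddle point solves the smoothed Bellman equation with one change: no action may fall more than $\beta$ below the value of its state. The proof builds on a change of variables from logit pricing (Section 3).

Secondly, we determine exactly which averaging rules have strong duality. The property is fragile. It fails for all non-exponential weights, and it fails as soon as the Boltzmann distribution is mixed with a uniform one (Section 3.1).

Thirdly, we find the sharp temperature below which all minimax Q-functions are optimal, and we obtain a globally convergent gradient method that uses no expert (Section 4).

Lastly, we show that the maximin formulation has an infinite duality gap, and that after smoothing it has no solution (Section 5).

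## 2. Problem Formulation

We work in a finite **Episodic Learning Process** (ELP) $(\mathcal S,\mathcal A,P,R,\rho)$, as in Huang (2022). This is a finite MDP with state rewards $R$, initial distribution $\rho$, and a set $\mathcal S_\bot$ of terminal states. From a terminal state, every action leads to a fresh draw from $\rho$. The termination time $T=\inf\{t\ge1:S_t\in\mathcal S_\bot\}$ has finite mean under every policy. Policies are stationary, and states that no policy can reach are deleted. The objective is $J(\mu)=\mathbf E_\mu\sum_{t=1}^T R(S_t)$, with maximum $J^*$.

Let $\mathcal N\neq\emptyset$ be the set of non-terminal states, and let $n=|\mathcal A|\ge2$. For $V\in\mathbb R^{\mathcal N}$ put

$$r(s,a)=\sum_{s'\in\mathcal S}P(s'|s,a)R(s'),\qquad (PV)(s,a)=\sum_{s'\in\mathcal N}P(s'|s,a)V(s').$$

We write $Q_s$ for the row $Q(s,\cdot)$. The Bellman value satisfies $Q^*=r+PV^*$ with $V^*(s)=\max Q^*_s$, and it equals $J^*$ on terminal rows. We call $Q$ an **optimal Q-function** if all of its greedy policies are optimal.

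The **action gap** $\Delta$ is the least positive value of $V^*(s)-Q^*(s,a)$ over $s\in\mathcal N$, or $\infty$ if there is none. Let $h(s)$ be the largest expected number of decisions made from $s\in\mathcal N$ before termination, including the one at $s$. The **horizon** is $H=\max_s h(s)$.

An **averaging rule** is any function $m:\mathbb R^{\mathcal A}\to\mathbb R$ with $\min q\le m(q)\le\max q$. It defines $V_Q(s)=m(Q_s)$ and the operator $\mathcal B_mQ=r+PV_Q$.

**Definition.** Fix any conjugate policy $\pi$, and let $\nu$ be the law of $(S_T,A_T)$ under $\pi$. The **Lagrangian** of $m$ is

$$\mathcal L_m(Q,\lambda)=\langle\nu,Q\rangle+\langle\lambda,\mathcal B_mQ-Q\rangle,\qquad\lambda\ge0.$$

It has **strong duality** if $\inf_Q\sup_\lambda\mathcal L_m=\sup_\lambda\inf_Q\mathcal L_m$. A **minimax Q-function** is a solution of

$$\min_Q\ \langle\nu,Q\rangle\quad\text{s.t.}\quad Q\ge\mathcal B_mQ.\tag{1}$$

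Our main example is the **Boltzmann average** at temperature $\beta>0$,

$$b(q)=\sum_a p_aq_a,\qquad p_a=\frac{e^{q_a/\beta}}{\sum_{a'}e^{q_{a'}/\beta}},$$

for which we write $\mathcal B_\beta$ and $\mathcal L_\beta$. The function $t\mapsto b(0,\dots,0,-t)$ vanishes at $0$, is negative for $t>0$, and tends to $0$. So $b$ is neither monotone nor convex.

Each policy $\mu$ has a multiplier $\lambda_\mu$. It equals $\nu$ on terminal rows, and elsewhere $\lambda_\mu(s,a)$ is the expected number of visits to $(s,a)$ in one episode of $\mu$. LAMIN1 minimizes $\mathcal L_\beta(\cdot,\lambda_\mu)$ with $\pi=\mu$ an optimal expert.

## 3. A Nonconvex Lagrangian Duality

Let $d_\lambda(s')=\sum_{s,a}\lambda(s,a)P(s'|s,a)$ be the multiplier mass that flows into $s'$. Collecting terms by row gives

$$\mathcal L_m(Q,\lambda)=\langle\lambda,r\rangle+\sum_{s\in\mathcal S_\bot}\langle\nu_s-\lambda_s,Q_s\rangle+\sum_{s\in\mathcal N}\Big(d_\lambda(s)\,m(Q_s)-\langle\lambda_s,Q_s\rangle\Big).\tag{2}$$

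The partial derivatives of the Boltzmann average are

$$\partial_ab(q)=p_a\Big(1+\frac{q_a-b(q)}{\beta}\Big).\tag{3}$$

They sum to one, but they can be negative. Call $q$ **balanced** if none is negative, that is, if $q_a\ge b(q)-\beta$ for all $a$. The following identity shows that a tangent plane of $b$ can cut its graph only at an unbalanced point.

**Lemma 1.1.** *Let $q,q'$ have Boltzmann distributions $p,p'$, and let $u_a=p'_a/p_a$. Then*

$$b(q')-b(q)-\langle\nabla b(q),q'-q\rangle=\beta\,\mathrm{KL}(p'\|p)+\beta\sum_a\partial_ab(q)\,(u_a-1-\log u_a).$$

*If $q$ is balanced, this is nonnegative for every $q'$, and it is zero only when $q'-q$ is constant.*

**Theorem 1.** *In any finite ELP, for any $\beta>0$ and $\lambda\ge0$, every stationary point $Q$ of $\mathcal L_\beta(\cdot,\lambda)$ is a global minimizer. If such a point exists, then $\lambda=\lambda_\mu$ for a policy with $\mu(\cdot|s)=\nabla b(Q_s)$ at every non-terminal state it visits.*

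*Proof idea:* Stationarity makes $\nabla b(Q_s)$ proportional to $\lambda_s$. The sign constraint on the multiplier therefore forces every relevant row to be balanced. See Appendix B.1 for both proofs. ∎

To construct a saddle point, we raise the low entries of each row until the row is balanced.

**Lemma 2.1.** *For each $z\in\mathbb R^{\mathcal A}$, exactly one $q$ satisfies $q_a=\max\{z_a,\,b(q)-\beta\}$ for all $a$. This vector, the **lift** $\ell(z)$, is the unique minimizer of $b$ over $\{q\ge z\}$.*

**Theorem 2.** *In any finite ELP, for any conjugate policy and any $\beta>0$:*

1. *There is a unique $Q_\beta$ with $Q_\beta=\mathcal B_\beta Q_\beta$ on terminal rows and*
$$Q_\beta(s,a)=\max\{\mathcal B_\beta Q_\beta(s,a),\ b(Q_{\beta,s})-\beta\}\qquad(s\in\mathcal N).\tag{4}$$
2. *The vectors $\mu_\beta(\cdot|s)=\nabla b(Q_{\beta,s})$, $s\in\mathcal N$, define a policy, and $(Q_\beta,\lambda_{\mu_\beta})$ is a saddle point. Hence*
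$$\min_Q\sup_{\lambda\ge0}\mathcal L_\beta(Q,\lambda)=\max_{\lambda\ge0}\inf_Q\mathcal L_\beta(Q,\lambda).$$
3. *The optimal multiplier is unique. Every minimax Q-function equals $Q_\beta$ at the non-terminal states visited by $\mu_\beta$.*
4. *Every local minimizer of (1) is a global minimizer.*

*Proof idea:* The map $z\mapsto b(\ell(z))$ is monotone and commutes with adding constants, so value iteration with it is a contraction. By (3), a raised entry has zero derivative and hence zero multiplier. This gives complementary slackness, and Theorem 1 turns the first-order conditions into a saddle point. See Appendix B.2. ∎

### 3.1 Other averaging rules

The **monotone envelope** of an averaging rule is $\underline m(z)=\inf_{q\ge z}m(q)$. We say that $m$ **preserves duality** if $\mathcal L_m$ has strong duality in every finite ELP with action set $\mathcal A$, for every conjugate policy. Write $\bar q$ for the arithmetic mean of $q$.

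**Theorem 3.** *Fix $n\ge2$.*

1. *An averaging rule preserves duality if and only if its monotone envelope is convex.*
2. *Let $f:\mathbb R\to(0,\infty)$ be an arbitrary function. The rule $m(q)=\sum_af(q_a)q_a/\sum_af(q_a)$ preserves duality if and only if $f(x)=Ce^{kx}$ with $C>0$ and $k\ge0$.*
3. *The rule $m(q)=(1-\varepsilon)b(q)+\varepsilon\bar q$ does not preserve duality for any $\varepsilon\in(0,1)$.*

*Proof idea:* In a task with one decision and reward vector $z$, the primal value is $\underline m(z)$ and the dual value is convex in $z$. A convex envelope must commute with adding constants, and this forces $\log f$ to have constant slope. See Appendix B.3. ∎

The $\varepsilon$-greedy rule $(1-\varepsilon)\max q+\varepsilon\bar q$ is monotone and convex, so it preserves duality. Thus $\varepsilon$-greedy and Boltzmann averaging each preserve duality, while their combination in (3) does not.

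## 4. Lagrangian Minimization at Positive Temperature

Without smoothing, one can raise each non-terminal row of a minimax Q-function to its maximum and keep it minimax. So every ELP has a minimax Q-function in which all actions tie. We now show that smoothing removes this defect. The relevant constant is the positive root $\omega$ of

$$\omega e^{\omega}=(n-1)/e.$$

It is at most $\log n$. It is about $0.28$ for two actions and about $7.5$ for a vocabulary of 37,000 tokens.

**Lemma 4.1.** *Let $\lambda\ge0$, and let $Q$ be a stationary point of $\mathcal L_\beta(\cdot,\lambda)$. Suppose that $\mathcal B_\beta Q-Q$ is at most $\delta\ge0$ everywhere and is nonnegative wherever $\lambda>0$. Put $\eta=\beta\omega(H-1)+\delta H$. Then every $Q$-greedy policy has value at least $J^*-\eta$, and $Q$ is optimal if $\eta<\Delta$.*

**Theorem 4.** *In any finite ELP, for any conjugate policy:*

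1. *Every greedy policy of a minimax Q-function of $\mathcal L_\beta$ has value at least $J^*-\beta\omega(H-1)$.*
2. *If $\beta\omega(H-1)<\Delta$, every minimax Q-function is optimal.*
3. *If $\beta(1+\omega H)\le\Delta$, the policy $\mu_\beta$ is optimal.*

*These bounds are sharp. For every $n\ge2$, integer $H\ge2$ and $\beta,\Delta>0$, there is an ELP in which the conditions in (2) and (3) are also necessary. It attains the bound in (1) when $\Delta=\beta\omega(H-1)$.*

*Proof idea:* By formula (3), a greedy action at a visited state has a positive multiplier, so its constraint is tight. Its Q-value therefore cannot overestimate what the greedy policy earns. In the other direction, each Boltzmann average loses at most $\beta\omega$. See Appendices C.1 and C.2. ∎

Suppose that each non-terminal state has a unique optimal action and that $\beta(1+\omega H)\le\Delta$. Then the expert multiplier used by LAMIN1 is exactly the optimal multiplier of the smoothed Lagrangian. No limit $\beta\to0$ is needed.

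Because Theorem 1 holds for all multipliers, the expert can also be dropped. For $\kappa>0$, consider

$$F(Q)=\max_{\lambda\ge0}\Big(\mathcal L_\beta(Q,\lambda)-\frac{\|\lambda\|_2^2}{2\kappa}\Big)=\langle\nu,Q\rangle+\frac\kappa2\big\|(\mathcal B_\beta Q-Q)_+\big\|_2^2.$$

Run $Q^{k+1}=Q^k-\alpha_k\nabla F(Q^k)$, where $\alpha_k$ is the largest of $1,\frac12,\frac14,\dots$ that decreases $F$ by at least $\frac{\alpha_k}2\|\nabla F(Q^k)\|_2^2$.

**Theorem 5.** *In any finite ELP, for any $\beta,\kappa>0$ and any $Q^0$, the iterates are bounded and every limit point is a global minimizer of $F$. If $\beta\omega(H-1)+H^2/\kappa<\Delta$, then $Q^k$ is an optimal Q-function for all sufficiently large $k$.*

See the proof in Appendix C.3. The theorem assumes exact gradients and gives no rate.

Like the duality theorem of Huang (2022), our results concern the full space of Q-functions. Theorem 1 carries over to a parametric model at parameters where the model's Jacobian is onto. It can fail for a restricted linear model (Appendix C.4).

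## 5. Minimax Points vs Maximin Points after Smoothing

A **maximin Q-function** maximizes $\langle\nu,Q\rangle$ subject to $Q\le\mathcal B_mQ$. The value of this problem is $\sup_Q\inf_{\lambda\ge0}\mathcal L_m$. For $m=\max$, Huang (2022) proved that $Q^*$ is a solution, so that the value is $J^*$, and that all solutions are optimal.

**Proposition 6.** *In any finite ELP:*

1. *For both $m=\max$ and $m=b$, we have $\sup_Q\mathcal L_m(Q,\lambda)=+\infty$ for every $\lambda\ge0$.*
2. *For every $\beta>0$, we have $\sup_Q\inf_{\lambda\ge0}\mathcal L_\beta=J^*$. If $\Delta<\infty$, the supremum is not attained.*

See the proof in Appendix D. For tasks with $\Delta<\infty$, the four formulations compare as follows.

| | Minimax | Maximin |
|---|---|---|
| Max | No duality gap; some solutions are suboptimal | Infinite gap; all solutions are optimal |
| Boltzmann | No duality gap; all solutions are optimal if $\beta\omega(H-1)<\Delta$ | Infinite gap; no solution |

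Only the smoothed minimax formulation has both strong duality and a guarantee of optimality.

## 6. Related works

The ELP Lagrangian, its Boltzmann smoothing, and the distinction between minimax and maximin points come from Huang (2022). That paper also states that tabular LAMIN1 converges to an optimal Q-function. Its two-action illustration has minimum $-0.28$ at margin $1.3$, which are $-\omega$ and $1+\omega$. Huang and Yuan (2023) studied the same loss in supervised learning and recovered the data distribution from the optimal Q-values. The first-order relation $\mu=\nabla b(q)$ should be credited to their "dual probability". Both analyses of smoothing fix the multiplier from data. Ours concerns the saddle-point problem in which the multiplier is free.

The idea behind Lemma 1.1 comes from pricing. Multinomial logit profit is not concave in prices (Hanson and Martin, 1996), but it is concave in market shares (Song and Xue, 2007; Dong et al., 2009; Li and Huh, 2011), and its optimum involves the Lambert function that defines $\omega$. Lemma 1.1 is a tangent-plane form of that change of variables. What we add is its use across a coupled system of Bellman inequalities, the converse in Theorem 3, and the consequences for optimality.

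Work on the Boltzmann Bellman *equation* deals with its bad behavior by changing the operator (Asadi and Littman, 2017), bounding the error of the iterates (Song et al., 2019), or annealing the temperature (Pan et al., 2019). Lu et al. (2026) obtain a unique fixed point in the average-reward setting under an additional identification assumption. Theorem 2 treats the *inequality*, and needs no condition on the temperature or on the ELP.

Duality for regularized MDPs starts from operators that are monotone and convex (Geist et al., 2019). Our proof of sufficiency in Theorem 3(1) applies that standard argument to the envelope. Grand-Clément and Petrik (2025) and Wolter and Sutter (2026) find hidden convexity in regularized robust MDPs, whose operators are still monotone contractions. Convex programs for Q-learning appear in Mehta and Meyn (2020), and Lee and Yang (2026) study stationary points of the Bellman residual with the max and log-sum-exp operators.

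## A. Properties of ELPs and of the Boltzmann Average

Every policy terminates from every state. Otherwise some policy never leaves a nonempty set $C\subseteq\mathcal N$. The policy that copies it on $C$ and is uniform elsewhere would then enter $C$ during the first episode with positive probability, contradicting $\mathbf E\,T<\infty$.

The Bellman equations for total reward therefore hold (Bertsekas and Tsitsiklis, 1991). With unit rewards they give $h(s)=1+\max_aPh(s,a)$, so

$$Ph(s,a)\le h(s)-1\ \text{ for }s\in\mathcal N,\qquad Ph\le H\ \text{ everywhere}.\tag{5}$$

We use three elementary facts.

**Comparison.** Let $P_\mu$ be the transition matrix of a policy $\mu$ restricted to $\mathcal N$. Let $U\subseteq\mathcal N$ contain all of its non-terminal successors under $\mu$. If $x\le P_\mu x$ on $U$, then $x\le0$ on $U$, because $P_\mu^k\to0$. In particular, if $V(s)\le\sum_a\mu(a|s)(r+PV)(s,a)$ on $U$, then $V\le V^\mu$ on $U$, where $V^\mu$ is the value of $\mu$.

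**Contraction.** Let $G:\mathbb R^{\mathcal A}\to\mathbb R$ be monotone with $G(z+c\mathbf1)=G(z)+c$, and put $\Phi V(s)=G((r+PV)_s)$. If $|V-V'|\le ch$, then (5) gives $|\Phi V-\Phi V'|\le c(h-1)\le c(1-1/H)h$. So $\Phi$ has a unique fixed point.

**Boltzmann loss.** Let $\phi(x)=xe^x$. By the definition of $b$,

$$b(q)=v\iff\sum_a\phi\big((q_a-v)/\beta\big)=0.\tag{6}$$

Since $\phi\ge-1/e$, no term of this zero sum exceeds $(n-1)/e=\phi(\omega)$. Hence

$$\max q-\beta\omega\le b(q)\le\max q.\tag{7}$$

## B. Proofs of the Nonconvex Lagrangian Duality (Section 3)

### B.1 Proofs of Lemma 1.1 and Theorem 1

Let $g=\nabla b(q)$. There is a constant $c$ with $q'_a-q_a=\beta\log u_a+c$ for all $a$. Therefore

$$b(q')=\langle p',q\rangle+\beta\,\mathrm{KL}(p'\|p)+c,\qquad\langle g,q'-q\rangle=\beta\sum_ag_a\log u_a+c.$$

By (3), $\beta\sum_ag_a(u_a-1)=\langle p',q\rangle-b(q)$. These three equations give the identity. If $g\ge0$, all terms on its right side are nonnegative, and the KL term vanishes only when $p'=p$. This proves the lemma.

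By (2), stationarity of $\mathcal L_\beta(\cdot,\lambda)$ at $Q$ means

$$\lambda_s=\nu_s\ \ (s\in\mathcal S_\bot),\qquad\lambda_s=d_\lambda(s)\nabla b(Q_s)\ \ (s\in\mathcal N).\tag{8}$$

Under (8), the terminal summands of (2) vanish identically, as do the summands with $d_\lambda(s)=0$. If $d_\lambda(s)>0$, then $Q_s$ is balanced and the summand is

$$q\mapsto d_\lambda(s)\big(b(q)-\langle\nabla b(Q_s),q\rangle\big).$$

By Lemma 1.1 its minimizers are exactly the vectors $Q_s+c\mathbf1$. So $Q$ is a global minimizer.

Let $\mu$ be any policy with $\mu(\cdot|s)=\nabla b(Q_s)$ at all $s\in\mathcal N$ with $d_\lambda(s)>0$. Then (8) gives $d_\lambda=\rho+d_\lambda P_\mu$ on $\mathcal N$. The only solution of this equation is the vector $\sum_k\rho P_\mu^k$ of expected visits. Hence $\lambda=\lambda_\mu$. ∎

### B.2 Proofs of Lemma 2.1 and Theorem 2

The continuous function $v\mapsto\sum_a\phi(\max\{(z_a-v)/\beta,-1\})$ is nonnegative at $\min z$ and nonpositive at $\max z$. Let $v$ be a root, and put $q_a=\max\{z_a,v-\beta\}$. Then $b(q)=v$ by (6), so a lift exists.

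Any lift $q$ is balanced, and $\partial_ab(q)=0$ wherever $q_a>z_a$. Thus $\langle\nabla b(q),q'-q\rangle\ge0$ for all $q'\ge z$. Lemma 1.1 gives $b(q')\ge b(q)$. Equality requires $q'=q+c\mathbf1$, and then $c=0$. So any lift is the unique minimizer, which proves the lemma.

*Part 1.* The envelope $\underline b=b\circ\ell$ is monotone and commutes with adding constants. By contraction, there is a unique $V_\beta$ with $V_\beta(s)=\underline b((r+PV_\beta)_s)$ on $\mathcal N$. Lifting the non-terminal rows of $r+PV_\beta$ gives a solution of the stated equations. Conversely, by Lemma 2.1, any solution $Q$ is obtained by lifting the non-terminal rows of $r+PV_Q$. Then $V_Q$ is a fixed point, so $V_Q=V_\beta$.

*Part 2.* The non-terminal rows of $Q_\beta$ are balanced, so $\mu_\beta$ is a policy. The pair $(Q_\beta,\lambda_{\mu_\beta})$ satisfies (8), so $Q_\beta$ minimizes $\mathcal L_\beta(\cdot,\lambda_{\mu_\beta})$ by Theorem 1. Also $Q_\beta\ge\mathcal B_\beta Q_\beta$, and wherever this is strict, (3) and (4) give $\mu_\beta(a|s)=0$. So $\lambda_{\mu_\beta}$ maximizes $\mathcal L_\beta(Q_\beta,\cdot)$.

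*Part 3.* By strong duality, any minimax Q-function and any optimal multiplier form a saddle point. An optimal multiplier therefore satisfies (8) with $Q_\beta$, and it equals $\lambda_{\mu_\beta}$ by the last step of B.1.

A minimax $Q$ minimizes $\mathcal L_\beta(\cdot,\lambda_{\mu_\beta})$. By B.1, $Q_s=Q_{\beta,s}+c(s)\mathbf1$ on the set $U$ of non-terminal states visited by $\mu_\beta$. Complementary slackness for $Q$ and for $Q_\beta$ gives $c=P_{\mu_\beta}c$ on $U$. Comparison, applied to $c$ and $-c$, gives $c=0$.

*Part 4.* Let $D$ equal $h(s)$ on each non-terminal row $s$, and $H+1$ on terminal rows. Replacing $Q$ by $Q+tD$ changes $\mathcal B_\beta Q-Q$ by $t(Ph-D)$, and $Ph-D\le-1$ by (5). So the Mangasarian–Fromovitz constraint qualification holds at every feasible point, and every local minimizer has a KKT multiplier. By Theorem 1, a KKT pair is a saddle point. ∎

### B.3 Proof of Theorem 3

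The envelope is monotone and satisfies $\min z\le\underline m(z)\le\max z$. If it is convex, it is continuous, and

$$\underline m\big((1-\theta)z+c\mathbf1\big)\le(1-\theta)\,\underline m(z)+\theta\,\underline m\big((c/\theta)\mathbf1\big)=(1-\theta)\,\underline m(z)+c.$$

Letting $\theta\downarrow0$ and using both signs of $c$, we obtain

$$\underline m(z+c\mathbf1)=\underline m(z)+c.\tag{9}$$

*Part 1, necessity.* Take a single non-terminal state $s_0$, which is initial and has reward zero. Let each action $a$ lead to its own terminal state, with reward $z_a$. The value of (1) is $\underline m(z)$. For a fixed conjugate policy, $z$ enters (2) only through the term $\langle\lambda_{s_0},z\rangle$. So the dual value is a supremum of affine functions of $z$. Strong duality for all $z$ makes $\underline m$ convex.

*Part 1, sufficiency.* By (9) and contraction, there is $V$ with $V(s)=\underline m(Z_s)$, where $Z=r+PV$. Choose a subgradient $\mu_s$ of $\underline m$ at $Z_s$. Monotonicity and (9) make it a probability vector, so these vectors define a policy $\mu$. For all $q$,

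$$m(q)-\langle\mu_s,q\rangle\ge\underline m(q)-\langle\mu_s,q\rangle\ge V(s)-\langle\mu_s,Z_s\rangle.$$

Put $\lambda=\lambda_\mu$, and note that $\sum_{s\in\mathcal N}d_\lambda(s)V(s)=\langle\lambda,PV\rangle$. Then (2) gives, for every $Q$,

$$\mathcal L_m(Q,\lambda)\ge\langle\lambda,Z\rangle-\sum_{s\in\mathcal N}\langle\lambda_s,Z_s\rangle=\langle\nu,Z\rangle.$$

For the primal side, fix $\epsilon>0$. By (9), each $s\in\mathcal N$ has a row $Q_s\ge Z_s+\epsilon(h(s)-1)\mathbf1$ with $m(Q_s)\le V(s)+\epsilon h(s)$. Put $Q=Z+\epsilon H$ on terminal rows. By (5), $\mathcal B_mQ\le Z+\epsilon Ph\le Q$. So the primal value is at most $\langle\nu,Z\rangle+\epsilon H$. Letting $\epsilon\downarrow0$ and using weak duality closes the gap.

*Part 2.* Exponential weights preserve duality by Theorem 2 when $k>0$, and by Part 1 when $k=0$.

Conversely, suppose $\underline m$ is convex. It is also symmetric, so averaging over permutations gives $m(q)\ge\underline m(q)\ge\bar q$. We use the identity

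$$m(q)-\bar q=\frac{\sum_{a<a'}\big(f(q_a)-f(q_{a'})\big)(q_a-q_{a'})}{n\sum_af(q_a)}.\tag{10}$$

For $c\in\mathbb R$ and $t>0$, let $z=(c+t,c,\dots,c)$. Since (10) is nonnegative at $z$, the function $f$ is nondecreasing. By (9) there is $k_t\ge0$, independent of $c$, with

$$\underline m(z)-\bar z=\frac{n-1}{n^2}\,k_t\,t^2.$$

From $\underline m(z)\le m(z)$ and (10),

$$f(c+t)/f(c)\ge1+k_tt\quad\text{for all }c.\tag{11}$$

Iterating gives $(1+k_tt)^{\lfloor1/t\rfloor}\le f(1)/f(0)$, so $k_t$ stays bounded as $t\downarrow0$.

For a matching upper bound, take $t$ small and choose $q\ge z$ with $m(q)\le\underline m(z)+t^3$. Since $\bar q\le m(q)$, every entry of $q-z$ is at most $Kt^2$, for a constant $K$ independent of $c$ and $t$. Put $c'=c+Kt^2$ and $t'=t-Kt^2>0$. Then $q_1\ge c'+t'$, and $q_a\le c'$ for $a\ne1$. Keep only the pairs containing action $1$ in (10), and use $\sum_af(q_a)\le nf(q_1)$ and $\bar q\ge\bar z$. This yields

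$$\frac{n-1}{n^2}\,t'\Big(1-\frac{f(c')}{f(c'+t')}\Big)\le m(q)-\bar q\le\frac{n-1}{n^2}\,k_tt^2+t^3.$$

Hence $\log f(c'+t')-\log f(c')\le k_tt+O(t^2)$, uniformly in $c'\in\mathbb R$. Combining this with (11) and monotonicity, for any $x<y$,

$$\Big\lfloor\frac{y-x}{t}\Big\rfloor\big(k_tt-O(t^2)\big)\le\log\frac{f(y)}{f(x)}\le\Big\lceil\frac{y-x}{t'}\Big\rceil\big(k_tt+O(t^2)\big).$$

Take a sequence $t\downarrow0$ along which $k_t\to k\ge0$. Both bounds tend to $k(y-x)$, so $f(x)=f(0)e^{kx}$.

*Part 3.* For $t\ge0$, let $z_t=(0,-t,\dots,-t)$ and

$$\psi(t)=\underline m(z_t)-\varepsilon\bar z_t=\inf_{u\ge0}\big[(1-\varepsilon)\,b(z_t+u)+\varepsilon\bar u\big].$$

Taking $u=0$ shows that $\psi(t)<0$ for $t>0$. By (7), the bracket can be negative only on the bounded set $\{u\ge0:\bar u\le\beta\omega/\varepsilon\}$. On that set, $b(z_t+u)\to u_1\ge0$ uniformly as $t\to\infty$. So $\psi(t)\to0$.

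If $\underline m$ were convex, $\psi$ would be convex and bounded above on a half-line, hence nonincreasing. This contradicts $\psi(1)<0$ and $\psi(t)\to0$. ∎

## C. Proofs of the Optimality Results (Section 4)

### C.1 Proof of Lemma 4.1

We first show, for any $Q$ and $\delta\ge0$, that $\mathcal B_\beta Q\le Q+\delta$ implies

$$V_Q\ge V^*-(\beta\omega+\delta)h,\qquad Q\ge Q^*-(\beta\omega+\delta)Ph-\delta.\tag{12}$$

Let $a^*$ be a $Q^*$-greedy action at $s\in\mathcal N$. By (7), $V_Q(s)\ge(r+PV_Q)(s,a^*)-\beta\omega-\delta$. By (5), the function $x=V^*-V_Q-(\beta\omega+\delta)h$ then satisfies $x(s)\le Px(s,a^*)$. Comparison gives $x\le0$, which is the first inequality. The second follows from $Q\ge r+PV_Q-\delta$.

Put $M(s)=\max Q_s$. By (5) and (12), $M\ge V^*-\eta$ on $\mathcal N$.

Let $U=\{s\in\mathcal N:d_\lambda(s)>0\}$. By (8), $U$ contains every non-terminal initial state. Let $a$ be greedy at $s\in U$. Then $\partial_ab(Q_s)>0$ by (3), so $\lambda(s,a)>0$ by (8). Hence all non-terminal successors of $(s,a)$ lie in $U$, and the hypothesis gives

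$$M(s)=Q(s,a)\le(r+PV_Q)(s,a)\le(r+PM)(s,a).$$

By comparison, $M\le V^\sigma\le V^*$ on $U$ for every greedy policy $\sigma$. Therefore $J(\sigma)\ge J^*-\eta$.

The same inequalities give $Q^*(s,a)\ge(r+PM)(s,a)\ge M(s)\ge V^*(s)-\eta$. If $\eta<\Delta$, every action that $\sigma$ takes in $U$ is $Q^*$-greedy, so $\sigma$ is optimal. ∎

### C.2 Proof of Theorem 4

A minimax Q-function forms a saddle point with $\lambda_{\mu_\beta}$. So Lemma 4.1 applies with $\delta=0$, which proves parts 1 and 2.

For part 3, note that $V_\beta(s)\le\max_a(r+PV_\beta)(s,a)$, so $V_\beta\le V^*$ by comparison. If $\mu_\beta(a|s)>0$, then $Q_\beta(s,a)>V_\beta(s)-\beta$, so this entry was not raised in (4). Using (12) with $\delta=0$,

$$Q^*(s,a)\ge(r+PV_\beta)(s,a)>V_\beta(s)-\beta\ge V^*(s)-\beta(1+\omega H).$$

So $a$ is $Q^*$-greedy when $\beta(1+\omega H)\le\Delta$.

*Sharpness.* By (6), $b(\beta\omega,-\beta,\dots,-\beta)=0$. Together with (3) and Lemma 2.1, this gives

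$$\nabla b(\ell(z))=(1,0,\dots,0)\iff z_1-z_a\ge\beta(1+\omega)\text{ for all }a\ne1,\tag{13}$$

and in that case $\underline b(z)=z_1-\beta\omega$.

Take a chain of zero-reward states $s_1,\dots,s_H$, starting at $s_1$. Action $1$ moves along the chain, and at $s_H$ it ends the episode with reward $0$. Every other action ends the episode at once. Its reward is $-\Delta$ at $s_1$ and $-K$ elsewhere, where $K=\max\{\Delta,\beta(1+\omega H)\}$. This ELP has horizon $H$ and action gap $\Delta$.

Backward induction with (13) gives $V_\beta(s_i)=-\beta\omega(H-i+1)$ for $i\ge2$. So the row of $Q_\beta$ at $s_1$ is the lift of

$$\big(-\beta\omega(H-1),\,-\Delta,\dots,-\Delta\big).$$

Lifting keeps maximal entries maximal. If $\beta\omega(H-1)\ge\Delta$, a suboptimal action is therefore greedy, and it loses exactly $\Delta$. By (13), $\mu_\beta(1|s_1)=1$ only if $\Delta\ge\beta(1+\omega H)$. ∎

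### C.3 Proof of Theorem 5

*Stationary points.* Put $\lambda=\kappa(\mathcal B_\beta Q-Q)_+$, so that $\nabla F(Q)=\nabla_Q\mathcal L_\beta(Q,\lambda)$. If this gradient vanishes, Theorem 1 gives, for all $Q'$,

$$F(Q')\ge\mathcal L_\beta(Q',\lambda)-\frac{\|\lambda\|_2^2}{2\kappa}\ge\mathcal L_\beta(Q,\lambda)-\frac{\|\lambda\|_2^2}{2\kappa}=F(Q).$$

It also gives $\lambda=\lambda_\mu$ for some policy $\mu$, so every entry of $\lambda$ is at most $H$. Thus Lemma 4.1 applies to every stationary point with $\delta=H/\kappa$.

*Boundedness.* Let $\delta_k$ be the largest entry of $(\mathcal B_\beta Q^k-Q^k)_+$. By (12),

$$F(Q^0)\ge F(Q^k)\ge J^*-\beta\omega H-(H+1)\delta_k+\tfrac\kappa2\delta_k^2.$$

So $\delta_k$ is bounded, and by (12) both $Q^k$ and $V_{Q^k}$ are bounded below. Since $\langle\nu,Q^k\rangle\le F(Q^0)$, each terminal entry in the support of $\nu$ is bounded above.

Upper bounds propagate forward. If $Q^k(s,a)$ is bounded above, then $r+PV_{Q^k}\le Q^k+\delta_k$ bounds $V_{Q^k}(s')$ at each non-terminal successor $s'$ of $(s,a)$, and (7) bounds the whole row $Q^k_{s'}$. Every non-terminal state is reached this way from a terminal entry. So all non-terminal rows are bounded, and hence so is $\mathcal B_\beta Q^k$.

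The partial derivative of $F$ at a terminal entry is the corresponding entry of $\nu-\kappa(\mathcal B_\beta Q-Q)_+$. A terminal entry can therefore increase only while it lies below $\mathcal B_\beta Q^k$, and then by at most $\kappa\delta_k$. So terminal rows are bounded too.

*Convergence.* The gradient $\nabla F$ is Lipschitz on bounded sets, so the steps $\alpha_k$ are bounded away from zero. The decrease condition gives $\sum_k\|\nabla F(Q^k)\|_2^2<\infty$. Every limit point is thus stationary, and hence a global minimizer.

Under the stated inequality, every limit point is an optimal Q-function by Lemma 4.1. For $Q$ close enough to a limit point, every $Q$-greedy action is also greedy for the limit point, so $Q$ is optimal. By boundedness, only finitely many iterates can fail to be optimal. ∎

### C.4 A counter-example for linear models

Take $\beta=1$, two actions, and two equally likely initial states, each followed by termination. Let the expert choose action $1$, and let the two rows be $(w,0)$ and $(100w,0)$. By (2), the LAMIN1 objective is, up to a constant,

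$$-\frac12\Big(\frac{w}{1+e^{w}}+\frac{100w}{1+e^{100w}}\Big).$$

This is below $-0.13$ at $w=0.01$ and at $w=1$, and above $-0.03$ at $w=0.1$. So it has a stationary point in $(0.01,1)$ that is not a global minimizer.

## D. Proof of the Reversed Symmetry Breaking (Section 5)

*Proof of Proposition 6, part 1.* Suppose $\mathcal L_m(\cdot,\lambda)$ is bounded above. By (2), $\lambda=\nu$ on terminal rows, so some $s\in\mathcal N$ has $d_\lambda(s)\ge\rho(s)>0$. Varying $Q_s$ over constant rows forces $\sum_a\lambda(s,a)=d_\lambda(s)$. Since $n\ge2$, some action has $\lambda(s,a)<d_\lambda(s)$. Let $Q(s,a)\to\infty$ with all other entries fixed. By (7), the summand of $s$ in (2) tends to $+\infty$, a contradiction.

*Part 2.* Let $Q\le\mathcal B_\beta Q$, and let $p$ be the Boltzmann policy of $Q$. Then $V_Q(s)\le\sum_ap(a|s)(r+PV_Q)(s,a)$. Comparison gives $V_Q\le V^p$, so $\langle\nu,Q\rangle\le J(p)\le J^*$. The policy $p$ takes every action at every state with positive probability. If $\Delta<\infty$, the last inequality is therefore strict.

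To approach $J^*$, fix $\epsilon>0$ and a $Q^*$-greedy action $a^*$ at each $s\in\mathcal N$. Put $Q(s,a^*)=V^*(s)-\epsilon(h(s)-1)$. Set all other non-terminal entries to $-K$, and all terminal entries to $J^*-\epsilon H$.

As $K\to\infty$, we have $b(Q_s)\to Q(s,a^*)$. So for large $K$ we have $V_Q\ge V^*-\epsilon h$, and (5) gives $\mathcal B_\beta Q\ge Q^*-\epsilon Ph\ge Q$. This feasible point has value $J^*-\epsilon H$. ∎
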